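# Aggregation in Both Spaces for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear inverse problem, estimators can be aggregated in the space of the signal or in the space of the observations. We ask whether one has to choose. Linear combinations of the estimators must choose, but general procedures need not. We merge any two estimators into one that has the reconstruction risk of the first and the prediction risk of the second, with leading constants one and a logarithmic remainder whose constant is exact. We then obtain sharp oracle inequalities in all intermediate norms at once. For model selection this costs nothing in the rate. For linear and sparse aggregation it costs an iterated logarithm, which cannot be removed.

## Introduction

We wish to recover an element $x^*$ of a Hilbert space $\mathcal X$ from the observation
$$y=Fx^*+n^{-1/2}\xi, \tag{1}$$
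where $F:\mathcal X\to\mathcal Y$ is a known compact operator and $\xi$ is a Gaussian white noise on the Hilbert space $\mathcal Y$. A collection $x_1,\dots,x_M$ of preliminary estimators is given. We look for an estimator whose risk exceeds that of the best $x_m$, or of the best sparse combination $x_\lambda=\sum_m\lambda_mx_m$, by a small additive remainder. Such a bound is called a sharp oracle inequality. No regularity is assumed on $x^*$.

The error can be measured in either space. For the prediction loss $\|F(\hat x-x^*)\|^2$, the problem is a direct regression and its optimal rates are known [14, 18, 5, 17]. For the reconstruction loss $\|\hat x-x^*\|^2$, Hebiri, Loubes and Rochet [12] and Pensky [15] obtain sharp oracle inequalities with a weighted Lasso. Abramovich, De Canditiis and Pensky [1] obtain them with $Q$-aggregation. In [12], the choice between the two spaces is presented as a necessary first step on which the rest of the method depends.

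We ask whether this choice is needed. The difficulty is that the two losses have different oracles, and each oracle may be very poor for the other loss. All the procedures just cited return a linear combination of the $x_m$. We show that no such procedure can serve both losses, whatever leading constants are allowed.

The obstruction disappears when the weights may depend on the frequency. Any two estimators can then be merged, with leading constant one in both spaces, and we find the exact first-order price of doing so. Under the source condition used in [12, 15], we go further and treat every norm between $\mathcal X$ and $\mathcal Y$ with one estimator. For model selection, it attains the minimax rate of each norm. For $s$-sparse aggregation, the complexity $s\log(eM/s)$ is unchanged when both end norms are required. It becomes $s\log(eM/s)+\log\log\kappa$ when all intermediate norms are required, where $\kappa$ measures the ill-posedness seen by the collection.

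To our knowledge, sharp oracle inequalities holding in both spaces have not been studied before. The closest statistical result is due to Blanchard, Mathé and Mücke [3]. They select a regularization parameter that is rate optimal for prediction, reconstruction and the norms in between. Their bounds hold up to multiplicative constants, along one regularization path, and under a source condition on the target. In online prediction of binary outcomes, Chernov and Vovk [9] compete under finitely many mixable proper losses, at a cost logarithmic in their number. Omniprediction [11] has a related aim. Our merging argument is a continuous-time version of the potential method of [9], modified to handle a loss whose noise may be unbounded. Combining estimators with matrix weights is a classical device for comparing quadratic losses [16]. Other borrowed tools are credited where they are used.

Section 1 sets up the model and the norms. Section 2 treats the two end norms and Section 3 the intermediate ones. Appendix **A** analyses the sequential weights used in Section 3, and Appendix **B** contains the proofs of the main results.

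## 1 Inverse problem model

We assume that $F$ is injective, with singular system $(b_j;\varphi_j,\psi_j)_{j\ge1}$. Thus $F\psi_j=b_j\varphi_j$, and we normalize $F$ so that $1=b_1\ge b_2\ge\cdots$, with $b_j\to0$. Write $x(j)=\langle x,\psi_j\rangle$. Model (1) amounts to observing
$$z_j=b_j^{-1}\langle y,\varphi_j\rangle=x^*(j)+\frac{\xi_j}{\sqrt n\,b_j},\qquad j\ge1,$$
with independent standard Gaussian $\xi_j$. Our upper bounds hold whatever the decay of the $b_j$. The lower bounds of Section 3 concern mildly ill-posed problems, for which there are constants $t,c_1,c_2>0$ such that
$$c_1j^{-t}\le b_j^2\le c_2j^{-t},\qquad j\ge1. \tag{2}$$

The regularity of an element relative to the operator is measured by
$$\sigma(x)^2=\sum_jb_j^{-2}x(j)^2\in[0,\infty].$$
The numbers $\sigma_m=\sigma(x_m)$ are the weights of the $\ell^1$ penalty in [12, 15].

Let $\mathcal W$ be the set of concave nondecreasing functions $w:(0,1]\to(0,\infty)$. For such functions, $w(\beta)/\beta$ is nonincreasing. The *intermediate norms* are
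$$\|x\|_w^2=\sum_jw(b_j^2)\,x(j)^2,\qquad w\in\mathcal W.$$
The choices $w=1$ and $w=\mathrm{id}$ give $\|x\|^2$ and $\|Fx\|^2$. The powers $w(\beta)=\beta^\theta$, $0\le\theta\le1$, give the Hilbert scale joining them.

Estimators may be randomized. Taking the conditional expectation given $y$ removes the randomization without increasing any of our risks. As in [14], adding and subtracting an independent copy of the noise produces two independent observations from (1), with $n/2$ in place of $n$. We write $|\lambda|_0$ for the number of nonzero coordinates of $\lambda$, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

## 2 Aggregation with two norms for inverse problems

We first show that linear combinations cannot serve both spaces.

**Proposition 2.1** *For every $j\ge2$ there are $x_1,x_2,x^*$, with $\sigma_1,\sigma_2<\infty$, such that every random element $\tilde x$ of $\mathrm{span}(x_1,x_2)$ satisfies*
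$$\frac{\mathbb E\|\tilde x-x^*\|^2}{\min_m\|x_m-x^*\|^2}+\frac{\mathbb E\|F(\tilde x-x^*)\|^2}{\min_m\|F(x_m-x^*)\|^2}\ \ge\ \frac1{2b_j}.$$

The bound does not depend on $n$ and tends to infinity with $j$. We therefore leave the span. Given $u,v\in\mathcal X$, consider the Tikhonov path
$$p(r)=\arg\min_{x\in\mathcal X}\big\{\|x-u\|^2+r\|F(x-v)\|^2\big\}=v+(I+rF^\star F)^{-1}(u-v),\qquad r>0. \tag{3}$$

**Theorem 2.2** *Let $u,v\in\mathcal X$ and $\Delta>0$. Let $\kappa\in[1,\infty]$ satisfy $\sigma(u-v)\le\kappa\|u-v\|$, the value $\kappa=\infty$ being always allowed. There is an estimator $\hat x$, which is a data-driven average of the path (3), such that for every $x^*\in\mathcal X$,*
$$\mathbb E\|\hat x-x^*\|^2\le\|u-x^*\|^2+\Delta, \tag{4}$$
$$\mathbb E\|F(\hat x-x^*)\|^2\le\|F(v-x^*)\|^2+\frac2n\log\Big(1+\frac{\min\{\|u-x^*\|^2,\ 2\kappa^2/n\}}{\Delta}\Big). \tag{5}$$

With $\kappa=\infty$, the theorem needs no condition on $u$, $v$ or $x^*$, so it can be applied on top of any existing method. Split the observation in two. From the first half, compute any estimator $u$ designed for $\mathcal X$, such as those of [12, 15, 1]. From the same half, compute the Exponential Screening aggregate $v$ of the collection, for the prediction loss. Theorem 3.1 of [17], applied to the projection of the data on the span of the $Fx_m$, gives
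$$\mathbb E\|F(v-x^*)\|^2\le\min_\lambda\Big\{\|F(x_\lambda-x^*)\|^2+\frac{18|\lambda|_0}n\log\Big(1+\frac{eM}{|\lambda|_0\vee1}\Big)\Big\}+\frac{16\log2}n .$$
Now merge $u$ and $v$ on the second half, with $\Delta=1/n$. The resulting estimator has the reconstruction risk of $u$ up to $1/n$. By Jensen's inequality, it also satisfies the last display up to $4n^{-1}\log(1+n\mathbb E\|u-x^*\|^2)$.

Neither the logarithm in (5) nor its constant $2$ can be improved, for any operator.

**Proposition 2.3** *Let $u=0$, $j\ge1$ and $R=1/(nb_j^2\Delta)$. For $R$ large enough there is a multiple $v$ of $\psi_j$ with the following property. Every estimator satisfying (4) at $x^*=0$ has, at $x^*=v$,*
$$\mathbb E\|F(\hat x-x^*)\|^2\ge\frac{2-o(1)}n\log R ,$$
*where $o(1)$ depends only on $R$ and vanishes as $R\to\infty$. For this pair, with $\kappa=1/b_j$, both $\|u-v\|^2/\Delta$ and $2\kappa^2/(n\Delta)$ equal $R^{1+o(1)}$.*

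## 3 Aggregation with all intermediate norms for inverse problems

Fix $\alpha\in(0,1]$ and divide the frequencies into
$$L=\{j:b_j^2\ge\alpha\},\qquad H=\{j:b_j^2<\alpha\}.$$
The estimator is built in two *sweeps*, which start at the threshold and move away from it. The first visits $L$ in decreasing order of $j$. The second visits $H$ in increasing order of $j$. Set
$$(d_j,e_j)=(b_j^2,\,0)\ \text{ for }j\in L,\qquad (d_j,e_j)=\Big(\alpha,\ \frac{\alpha^2}{2b_j^2}\Big)\ \text{ for }j\in H.$$
Given a centre $x^\circ\in\mathcal X$, which matters only on $H$, define
$$\mathcal L_j(a,\zeta)=\frac{d_j}2\big(a(j)-\zeta\big)^2+e_j\big(a(j)-x^\circ(j)\big)^2,\qquad a\in\mathcal X,\ \zeta\in\mathbb R.$$

Each sweep starts from its own prior $\pi$, a finite mixture of finite-dimensional Gaussian measures on $\mathcal X$. Point masses are allowed. When index $j$ is visited, let $\pi^\zeta$ be the current measure multiplied by $\exp(-n\mathcal L_j(\cdot,\zeta)/8)$ and normalized. Let $\bar a(\zeta)$ be the mean of $a(j)$ under $\pi^\zeta$. This function is smooth and nondecreasing, so the equation
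$$\zeta+\bar a(\zeta)=2z_j \tag{6}$$
has a unique solution $\zeta_j$. We set $\hat x(j)=\bar a(\zeta_j)$ and take $\pi^{\zeta_j}$ as the new current measure.

These are sequential exponential weights [6, 7], which we analyse by Stein's formula as in [13]. The term $e_j$ is a second-order correction in the spirit of [8]. Equation (6) produces a negative quadratic term in the risk bound, like the one used in $Q$-aggregation [10].

We begin with model selection.

**Theorem 3.1** *Let $M\ge2$ and $\max_m\sigma_m\le\bar\sigma$, and suppose that $\alpha:=\bar\sigma^{-1}\sqrt{(\log M)/n}\le1$. Run both sweeps from the uniform prior on the collection, with $x^\circ=0$. Then for every $x^*\in\mathcal X$ and every $w\in\mathcal W$,*
$$\mathbb E\|\hat x-x^*\|_w^2\le\min_m\|x_m-x^*\|_w^2+17\,\bar\sigma\sqrt{\frac{\log M}n}\;w(\alpha).$$
*Conversely, assume (2) and $(\log_2M)^{2t+1}\le n\bar\sigma^2$. There is a collection with $\max_m\sigma_m\le\bar\sigma$ such that, for every $w\in\mathcal W$ and every estimator $\tilde x$,*
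$$\max_{x^*\in\{x_1,\dots,x_M\}}\mathbb E\|\tilde x-x^*\|_w^2\ge c\,\bar\sigma\sqrt{\frac{\log M}n}\;w(\alpha),$$
*where $c>0$ depends only on $t,c_1,c_2$.*

On the Hilbert scale, the optimal rate is thus $\bar\sigma^{1-\theta}(n^{-1}\log M)^{(1+\theta)/2}$. One estimator attains all these rates, although the best $x_m$ changes with $\theta$.

For sparse combinations we use the following assumption, in which $1\le\bar s\le M$ and $1\le\kappa<\infty$.

**Assumption $RI(\bar s,\kappa)$ (restricted ill-posedness):** $\sigma(x_\delta)\le\kappa\|x_\delta\|$ whenever $|\delta|_0\le2\bar s$.

It holds for some $\kappa$ as soon as all the $\sigma_m$ are finite. If $\|x_\delta\|\ge\phi|\delta|_2$ for all $2\bar s$-sparse $\delta$, the Cauchy–Schwarz inequality allows $\kappa^2=\phi^{-2}\max_{|S|\le2\bar s}\sum_{m\in S}\sigma_m^2$.

**Theorem 3.2** *Under Assumption $RI(\bar s,\kappa)$, there is an estimator $\hat x$ such that for every $x^*\in\mathcal X$, every $w\in\mathcal W$ and every $1\le s\le\bar s$,*
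$$\mathbb E\|\hat x-x^*\|_w^2\le\inf_{|\lambda|_0\le s}\|x_\lambda-x^*\|_w^2+C\,\frac{\kappa^2w(\kappa^{-2})}n\Big(s\log\frac{eM}s+\ell(w)\Big).$$
*Here $C$ is an absolute constant, and*

- *$\ell(w)\le\log\log_2(66\kappa^2)$ for every $w\in\mathcal W$;*
- *$\ell(1)=\ell(\mathrm{id})=0$;*
- *$\ell(w)\le\log\frac2{1-\theta}$ for $w(\beta)=\beta^\theta$ with $0<\theta<1$.*

In particular, the same estimator has remainder $Cs\log(eM/s)/n$ in $\mathcal Y$, and $\kappa^2$ times this remainder in $\mathcal X$. Linear aggregation is the case $s=\bar s=M$.

To discuss optimality, fix $n,M,s,\kappa$ and a set $\mathcal V\subset\mathcal W$. Let $A(\mathcal V)$ be the infimum of the numbers $A\ge0$ with the following property: for every collection of $M$ elements satisfying $RI(s,\kappa)$, some estimator achieves
$$\mathbb E\|\hat x-x^*\|_w^2\le\inf_{|\lambda|_0\le s}\|x_\lambda-x^*\|_w^2+A\,\frac{\kappa^2w(\kappa^{-2})}n\qquad\text{for all }x^*\in\mathcal X,\ w\in\mathcal V. \tag{7}$$

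**Theorem 3.3** *Assume (2) and $1\le s\le M\le\frac12(c_1\kappa^2)^{1/t}$. For every $w\in\mathcal W$, up to factors depending only on $t,c_1,c_2$,*
$$A(\{w\})\asymp A(\{1,\mathrm{id}\})\asymp s\log\frac{eM}s,\qquad\quad A(\mathcal W)\asymp s\log\frac{eM}s+\log\log(e\kappa).$$

So neither a single norm nor the two end norms together require the iterated logarithm. It is the price of the whole family, and it is present even for $M=1$.

The remainder of Theorem 3.2 in $\mathcal X$ is not comparable in general with those of [12, 15, 1], which involve $\sum_{m\in S}\sigma_m^2$ over the support of the oracle. When the latter are smaller, Theorem 2.2 preserves them. All our bounds are in expectation. The estimator of Theorem 3.2 mixes over all supports, and we make no claim about its computational cost.

## Appendix A

We give two lemmas on a single sweep. An *initial segment* is the finite set of indices visited up to some stage.

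**Lemma A.1** *Let the prior $\pi$ and the centre $x^\circ$ be deterministic. For every initial segment $I$ and every probability measure $\rho$ on $\mathcal X$ with finite second moment,*
$$\mathbb E\sum_{j\in I}d_j\Big[(\hat x(j)-x^*(j))^2+\frac12\int(\hat x(j)-a(j))^2\rho(da)\Big]$$
$$\le\int\sum_{j\in I}\Big[d_j(a(j)-x^*(j))^2+e_j(a(j)-x^\circ(j))^2\Big]\rho(da)+\frac8n\mathrm{KL}(\rho,\pi).$$

**Proof.** Let $\pi_j^-$ and $\pi_j$ be the current measures before and after the visit to $j$. Write $\mathcal L_j=\mathcal L_j(\cdot,\zeta_j)$, and let $D_j$ be the variance of $a(j)$ under $\pi_j$. Since $\hat x(j)$ is the corresponding mean and $\mathrm{KL}(\pi_j,\pi_j^-)\ge0$,
$$\frac{d_j}2(\hat x(j)-\zeta_j)^2+\Big(\frac{d_j}2+e_j\Big)D_j\le\int\mathcal L_j\,d\pi_j\le-\frac8n\log\int e^{-n\mathcal L_j/8}d\pi_j^-.$$
Summed over $I$, the right sides telescope. By the Gibbs variational inequality, their sum is
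$$-\frac8n\log\int e^{-\frac n8\sum_I\mathcal L_j}d\pi\le\int\sum_I\mathcal L_j\,d\rho+\frac8n\mathrm{KL}(\rho,\pi).$$
For real numbers $p,a,z,\theta$ and $\zeta=2z-p$, we have the identity
$$(p-\theta)^2-(a-\theta)^2+\tfrac12(p-a)^2=\tfrac12\big[(p-\zeta)^2-(a-\zeta)^2\big]+2(p-a)(z-\theta).$$
By (6), it applies with $p=\hat x(j)$, $z=z_j$ and $\zeta=\zeta_j$. Hence, for any real numbers $\theta_j$,
$$\begin{aligned}
&\sum_Id_j\int\Big[(\hat x(j)-\theta_j)^2-(a(j)-\theta_j)^2+\tfrac12(\hat x(j)-a(j))^2\Big]d\rho\\
&\quad\le\int\sum_Ie_j(a(j)-x^\circ(j))^2d\rho+\frac8n\mathrm{KL}(\rho,\pi)\\
&\qquad+\sum_I\Big[2d_j(z_j-\theta_j)\int(\hat x(j)-a(j))\,d\rho-\Big(\frac{d_j}2+e_j\Big)D_j\Big].
\end{aligned}$$
Taking $\theta_j=z_j$ and $\rho=\pi$ shows that $\hat x(j)^2$ and $D_j$ are integrable.

Now take $\theta_j=x^*(j)$. The measure $\pi_j^-$ is independent of $z_j$, and $\bar a'(\zeta_j)=nd_jD_j/8$. Differentiating (6) gives
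$$0\le\frac{\partial\hat x(j)}{\partial z_j}=\frac{2\bar a'(\zeta_j)}{1+\bar a'(\zeta_j)}\le\min\Big\{2,\frac{nd_jD_j}4\Big\}.$$
By Stein's formula,
$$2d_j\,\mathbb E\big[(z_j-x^*(j))\hat x(j)\big]\le\frac{d_j^2}{2b_j^2}\,\mathbb ED_j\le\Big(\frac{d_j}2+e_j\Big)\mathbb ED_j.$$
The last sum therefore has nonpositive expectation. ∎

**Lemma A.2** *Let $J$ be $L$ or $H$, and let $x\in\mathcal X$ and $B\ge0$. Suppose that every initial segment $I$ of $J$ satisfies*
$$\mathbb E\sum_Id_j(\hat x(j)-x^*(j))^2\le\sum_Id_j(x(j)-x^*(j))^2+B.$$
*Then, for every $w\in\mathcal W$,*
$$\mathbb E\sum_Jw(b_j^2)(\hat x(j)-x^*(j))^2\le\sum_Jw(b_j^2)(x(j)-x^*(j))^2+\frac{w(\alpha)}\alpha B.$$

**Proof.** Along either sweep, the ratios $w(b_j^2)/d_j$ are nonincreasing and at most $w(\alpha)/\alpha$. On $L$ this holds because $w(\beta)/\beta$ is nonincreasing, and on $H$ because $w$ is nondecreasing. Summation by parts gives the bound on every initial segment, and monotone convergence extends it to $J$. ∎

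With $w=1$, this lemma also shows that the estimators below belong to $\mathcal X$ almost surely.

## Appendix B

**Proof of Proposition 2.1.** Take $x_1=0$, $x_2=\sqrt{b_j}\,\psi_1+\psi_j$ and $x^*=\psi_j$. The two denominators are $b_j$ and $b_j^2$. For $\tilde x=\lambda x_2$, the two numerators are at least $\mathbb E(1-\lambda)^2$ and $b_j\mathbb E\lambda^2$. The result follows from $(1-\lambda)^2+\lambda^2\ge1/2$. ∎

**Proof of Theorem 2.2.**

*Two properties of the path.* Write $h=u-v$, $p=p(r)$ and $g=F(p-v)$. The normal equation of (3) is $p-u=-rF^\star g$. The two excess losses of $p$ are therefore
$$f_X:=\|p-x^*\|^2-\|u-x^*\|^2=-2r\langle g,F(p-x^*)\rangle-\|p-u\|^2,$$
$$f_Y:=\|F(p-x^*)\|^2-\|F(v-x^*)\|^2=2\langle g,F(p-x^*)\rangle-\|g\|^2 .$$
Hence, whatever $x^*$ is,
$$f_X+rf_Y=-\|p-u\|^2-r\|g\|^2. \tag{8}$$
Next, $u-p$ has coordinates $\frac{rb_j^2}{1+rb_j^2}h(j)$. These multipliers are nonincreasing in $j$, while $b_j^{-2}$ is nondecreasing. When $\kappa<\infty$, Chebyshev's association inequality with weights $h(j)^2$ gives
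$$r^2\|g\|^2=\sigma(p-u)^2\le\kappa^2\|p-u\|^2. \tag{9}$$

*Construction.* Add to $\tau y$ an independent cylindrical Brownian bridge multiplied by $n^{-1/2}$. This gives a process
$$Y_\tau=\tau Fx^*+n^{-1/2}W_\tau,\qquad0\le\tau\le1,$$
where $W$ is a cylindrical Brownian motion. Put $\eta=n/2$ and $\eta'=\eta/\kappa^2$. Starting from $U_0=V_0=0$, solve
$$\begin{aligned}
dU&=-\|p-u\|^2d\tau-2r\langle g,Fp\,d\tau-dY\rangle,\\
dV&=-\|g\|^2d\tau+2\langle g,Fp\,d\tau-dY\rangle,
\end{aligned}
\qquad r=r_\tau=\Delta\eta\,e^{\eta V_\tau-\eta'U_\tau}.$$

The functions $p$ and $g$ are bounded and Lipschitz in $\log r$. If $\kappa<\infty$, so is $rg$, whose coordinates are $\frac{rb_j^2}{1+rb_j^2}h(j)/b_j$. The system then has bounded Lipschitz coefficients. If $\kappa=\infty$, then $\eta'=0$ and the equation for $V$ is autonomous, with bounded Lipschitz coefficients. In that case $\sup_\tau\mathbb Er_\tau^2<\infty$, and $U$ is obtained by integration.

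In both cases there is a unique strong solution, and the integrals against $W$ are martingales. The laws of $Y$ under different $x^*$ are equivalent, so the solution is a functional of $Y$ that does not depend on $x^*$. We set
$$\hat x=\int_0^1p(r_\tau)\,d\tau .$$

*Risk bounds.* The equations can be rewritten as
$$dU=f_X\,d\tau+2rn^{-1/2}\langle g,dW\rangle,\qquad dV=f_Y\,d\tau-2n^{-1/2}\langle g,dW\rangle.$$
By convexity, the excess risks of $\hat x$ in (4) and (5) are at most $\mathbb EU_1$ and $\mathbb EV_1$. Also, $\mathbb EU_1\ge-\|u-x^*\|^2$.

Let $G(U)=(e^{\eta'U}-1)/\eta'$, with $G(U)=U$ if $\eta'=0$, and put $\Psi=G(U)+\Delta e^{\eta V}$. The choice of $r$ cancels the stochastic terms in Itô's formula, which gives
$$d\Psi=e^{\eta'U}\big[f_X+rf_Y+\kappa^{-2}r^2\|g\|^2+r\|g\|^2\big]d\tau .$$
This is nonpositive by (8) and (9). Therefore, almost surely,
$$G(U_1)+\Delta e^{\eta V_1}\le\Delta .$$
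Since $G(U)\ge U$, we get $\mathbb EU_1\le\Delta$, which proves (4). Since also $G\ge-2\kappa^2/n$, Jensen's inequality yields
$$\Delta e^{\eta\mathbb EV_1}\le\Delta-\mathbb EG(U_1)\le\Delta+\min\{\|u-x^*\|^2,\ 2\kappa^2/n\},$$
which proves (5). ∎

**Proof of Proposition 2.3.** This is a two-point constrained risk argument, in the spirit of [4]. Set
$$q=(\log R)^{1/4},\qquad a=\sqrt{2\log R}-q,\qquad v=\frac a{\sqrt n\,b_j}\psi_j,\qquad T=\sqrt n\,b_j\,\hat x(j).$$
At $x^*=0$, inequality (4) gives $\mathbb P_0(T>1)\le\mathbb E_0T^2\le1/R$. Under $\mathbb P_v$, the log-likelihood ratio of $\mathbb P_v$ to $\mathbb P_0$ is $a^2/2+a\xi_j$. As $a^2/2+aq=\log R-q^2/2$,
$$\mathbb P_v(T>1)\le\mathbb P(\xi_j>q)+e^{a^2/2+aq}\,\mathbb P_0(T>1)\le2e^{-q^2/2}.$$
For large $R$, it follows that
$$n\,\mathbb E_v\|F(\hat x-v)\|^2\ge\mathbb E_v(T-a)^2\ge(a-1)^2(1-2e^{-q^2/2})=(2-o(1))\log R.$$
Finally, $\|u-v\|^2/\Delta=a^2R$ and $2\kappa^2/(n\Delta)=2R$. ∎

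**Proof of Theorem 3.1.** Apply Lemma A.1 with $\rho$ the point mass at $x_m$. The hypothesis of Lemma A.2 then holds with $B=8n^{-1}\log M$ on $L$, and with $B=8n^{-1}\log M+\alpha^2\bar\sigma^2/2$ on $H$. The total remainder is
$$\frac{33}2\,\frac{w(\alpha)}\alpha\,\frac{\log M}n\le17\,\bar\sigma\sqrt{\frac{\log M}n}\,w(\alpha).$$

For the lower bound, let $k=\lfloor\log_2M\rfloor$. The assumption gives $1\le k\le\alpha^{-1/t}$. Let $I$ consist of the $k$ integers following $\lceil\alpha^{-1/t}\rceil$. By (2),
$$c_3\alpha\le b_j^2\le c_2\alpha\quad\text{for }j\in I,\qquad\text{where }c_3=3^{-t}c_1\le1\le c_2.$$
Put $\delta=c_3\sqrt{\log2}$. Take as collection the $2^k$ elements
$$\sum_{j\in I}\pm\frac{\delta}{\sqrt n\,b_j}\,\psi_j,$$
repeated if necessary to reach $M$. They satisfy $\sigma_m^2\le\delta^2k/(nc_3^2\alpha^2)\le\bar\sigma^2$.

Draw the signs uniformly. Any estimator gets each sign wrong with probability at least $\mathbb P(\xi_1>1)$. Its average risk is thus at least
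$$\mathbb P(\xi_1>1)\,\frac{\delta^2}n\sum_{j\in I}\frac{w(b_j^2)}{b_j^2}\ \ge\ \mathbb P(\xi_1>1)\,\frac{\delta^2k}{c_2n}\,\frac{w(\alpha)}\alpha .$$
Since $k\ge\frac12\log M$, this is the claimed bound. ∎

**Proof of Theorem 3.2.** We work with two independent observations $z$ and $z'$ at level $n$, and replace $n$ by $n/2$ at the end. Both sweeps use $z$. The copy $z'$ only serves to build the first prior. The first sweep will produce a negative term that pays for the correction $e_j$ in the second.

Set $\alpha=1/(33\kappa^2)$. Let $P_L$ and $P_H$ be the projections on the two groups of frequencies, and write $\sigma_H(x)=\sigma(P_Hx)$. If $h$ is a combination of at most $2\bar s$ elements of the collection, then
$$33\alpha\,\sigma_H(h)^2\le\|h\|^2\le\|P_Lh\|^2+\alpha\,\sigma_H(h)^2.$$
Consequently,
$$\alpha^2\sigma_H(h)^2\le\frac\alpha{32}\|P_Lh\|^2. \tag{10}$$
For $1\le|S|\le\bar s$, let $\mathcal X_S=\mathrm{span}(x_m:m\in S)$ and $\omega_S=2^{-|S|}\binom M{|S|}^{-1}$. These weights have sum at most one.

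*Step 1: the norms on $L$.* For $\gamma>0$ define
$$Q_\gamma(x)=\sum_{j\in L:\ b_j^2\le\gamma}b_j^2x(j)^2 .$$
This sum runs over an initial segment of the first sweep. Let $\mu_\beta$ be the probability measure with density $\beta\gamma^{-2}$ on $[\beta,\infty)$. Call $\mu$ *admissible* if it is a mixture of the $\mu_\beta$ with $\beta\in[\alpha,1]$. For such $\mu$, put
$$N_\mu=\int Q_\gamma\,\mu(d\gamma),\qquad\bar\mu(\gamma)=\mu([\gamma,\infty)).$$
In particular, $N_{\mu_\beta}(x)=\sum_L\min(b_j^2,\beta)x(j)^2$. Since $Q_\gamma$ is nondecreasing in $\gamma$ and $\mu$ has no atoms,
$$N_\mu(x)\ge\alpha\|P_Lx\|^2,\qquad\bar\mu(\gamma)Q_\gamma\le N_\mu,\qquad\int\log(1/\bar\mu)\,d\mu=1. \tag{11}$$

Given $w\in\mathcal W$, replace it on $[0,\alpha]$ by the linear function from $0$ to $w(\alpha)$, and extend it by a constant beyond $1$. The resulting function is concave. Its second derivative is $-\frac{w(\alpha)}\alpha\nu_w$ for a probability measure $\nu_w$ on $[\alpha,1]$. Hence
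$$\|P_Lx\|_w^2=\frac{w(\alpha)}\alpha\int N_{\mu_\beta}(x)\,\nu_w(d\beta). \tag{12}$$

*Step 2: the estimator.* Fix admissible measures $\mu^0,\dots,\mu^K$ and positive weights $q_0,\dots,q_K$ with sum at most one. They are specified in Step 5.

Let $g_{S,k}$ be the $N_{\mu^k}$-orthogonal projection of $\sum_Lz_j'\psi_j$ on $P_L\mathcal X_S$. Let $\Gamma_{S,k}$ be a standard Gaussian vector of the Euclidean space $(P_L\mathcal X_S,N_{\mu^k})$. The prior of the first sweep is the mixture, with weights proportional to $\omega_Sq_k$, of the laws given $z'$ of
$$g_{S,k}+\sqrt{8/n}\ \Gamma_{S,k}.$$

This sweep produces $P_L\hat x$. Choose $x^\circ\in\bigcup_S\mathcal X_S$ minimizing $\|P_L(\hat x-x^\circ)\|$, with ties broken in a fixed order.

Let $x_S^\circ$ be the $\sigma_H$-orthogonal projection of $P_Hx^\circ$ on $P_H\mathcal X_S$. Let $\Gamma_S$ be a standard Gaussian vector of $(P_H\mathcal X_S,\sigma_H^2)$. The second sweep has centre $x^\circ$. Its prior is the mixture, with weights proportional to $\omega_S$, of the laws given $x^\circ$ of
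$$x_S^\circ+\alpha^{-1}\sqrt{8/n}\ \Gamma_S .$$

From now on, fix $S$ with $|S|=s$ and an element $x\in\mathcal X_S$.

*Step 3: the first sweep.* Suppose that $\mu$ is admissible, $\mu\ge\frac12\mu^k$ and $N_\mu\le N_{\mu^k}$. Put $\Lambda=\log(1/(\omega_Sq_k))$. We claim that
$$\mathbb EN_\mu(\hat x-x^*)+\frac\alpha{32}\,\mathbb E\|P_L(x-x^\circ)\|^2\le N_\mu(x-x^*)+\frac{13s+8\Lambda}n. \tag{13}$$

Write $N=N_{\mu^k}$ and $g=g_{S,k}$. The mean $\bar g=\mathbb Eg$ is the $N$-orthogonal projection of $P_Lx^*$ on $P_L\mathcal X_S$. The coefficient of $N$ at frequency $j$ is at most $b_j^2$, so $\mathbb EN(g-\bar g)\le s/n$.

For a deterministic $f\in P_L\mathcal X_S$ and $\gamma>0$, let $\rho$ be the law of $f+\sqrt{8\bar\mu(\gamma)/n}\,\Gamma_{S,k}$. Comparing $\rho$ with the component $(S,k)$ of the prior gives
$$\mathrm{KL}(\rho,\pi)\le\Lambda+\frac n{16}N(f-g)+\frac s2\log\frac1{\bar\mu(\gamma)} .$$
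By (11) and $N_\mu\le N$, we also have $\int Q_\gamma(a-x^*)\,d\rho\le Q_\gamma(f-x^*)+8s/n$. Apply Lemma A.1 conditionally on $z'$, and then average over $z'$:
$$\mathbb E\Big[Q_\gamma(\hat x-x^*)+\tfrac12Q_\gamma(\hat x-f)\Big]\le Q_\gamma(f-x^*)+\tfrac12N(f-\bar g)+\frac{9s+4s\log(1/\bar\mu(\gamma))+8\Lambda}n. \tag{14}$$

We integrate (14) in $\gamma$ with two different choices of $f$. First take $f=\bar g$ and the measure $\frac12\mu^k$. Then take $f=P_Lx$ and the positive measure $\mu-\frac12\mu^k$, of mass $\frac12$, dropping the second term on the left. Adding the two results and using (11), we obtain
$$\begin{aligned}
\mathbb E\Big[N_\mu(\hat x-x^*)+\tfrac14N(\hat x-\bar g)\Big]\le{}&N_\mu(x-x^*)+\tfrac12N(\bar g-x^*)-\tfrac12N(x-x^*)\\
&+\tfrac14N(x-\bar g)+\frac{13s+8\Lambda}n .
\end{aligned}$$
By Pythagoras' theorem, the three terms in $N$ on the right add up to $-\frac14N(x-\bar g)$. Moreover,
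$$\tfrac14N(\hat x-\bar g)+\tfrac14N(x-\bar g)\ge\tfrac18N(\hat x-x)\ge\frac\alpha8\|P_L(\hat x-x)\|^2\ge\frac\alpha{32}\|P_L(x-x^\circ)\|^2 .$$
The last inequality follows from the definition of $x^\circ$ and the triangle inequality. This proves (13).

*Step 4: the second sweep.* Condition on $z'$ and on $(z_j)_{j\in L}$. Let $\rho$ be the law of $P_Hx+\alpha^{-1}\sqrt{8/n}\,\Gamma_S$. Since $\sigma_H(x-x_S^\circ)\le\sigma_H(x-x^\circ)$,
$$\frac8n\mathrm{KL}(\rho,\pi)\le\frac8n\log\frac1{\omega_S}+\frac{\alpha^2}2\sigma_H(x-x^\circ)^2 .$$
Since $\|\Gamma_S\|^2\le\alpha\,\sigma_H(\Gamma_S)^2$, every initial segment $I$ of $H$ satisfies
$$\int\sum_Id_j(a(j)-x^*(j))^2d\rho\le\sum_Id_j(x(j)-x^*(j))^2+\frac{8s}n .$$
We also have
$$\int\sum_Ie_j(a(j)-x^\circ(j))^2d\rho\le\frac{\alpha^2}2\sigma_H(x-x^\circ)^2+\frac{4s}n .$$
Lemmas A.1 and A.2, together with (10) for $h=x-x^\circ$, now give
$$\mathbb E\|P_H(\hat x-x^*)\|_w^2\le\|P_H(x-x^*)\|_w^2+\frac{w(\alpha)}\alpha\Big[\frac\alpha{32}\mathbb E\|P_L(x-x^\circ)\|^2+\frac{12s+8\log(1/\omega_S)}n\Big]. \tag{15}$$

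*Step 5: conclusion.* Choose
$$K=\lfloor\log_2(1/\alpha)\rfloor,\qquad\mu^k=\mu_{2^{-k}},\qquad q_k=\tfrac14\big(1+\min\{k,K-k\}\big)^{-2}.$$
For $\beta\in[\alpha,1]$, let $k(\beta)=\lfloor\log_2(1/\beta)\rfloor$. Then $\beta\le2^{-k(\beta)}<2\beta$, so (13) applies to $\mu=\mu_\beta$ and $k=k(\beta)$.

Integrate (13) against $\frac{w(\alpha)}\alpha\nu_w$, use (12), and add (15). The terms involving $x^\circ$ are finite by (13), and they cancel. What remains is
$$\mathbb E\|\hat x-x^*\|_w^2\le\|x-x^*\|_w^2+\frac{w(\alpha)}{\alpha n}\Big[25s+16\log\frac1{\omega_S}+8\log4+16\,\ell(w)\Big],$$
where
$$\ell(w)=\int\log\big(1+\min\{k(\beta),K-k(\beta)\}\big)\,\nu_w(d\beta).$$
The oracle inequality follows from $\log(1/\omega_S)\le s\log(2eM/s)$ and $w(\alpha)/\alpha\le33\kappa^2w(\kappa^{-2})$.

It remains to bound $\ell(w)$. In all cases, $\ell(w)\le\log(1+K)\le\log\log_2(66\kappa^2)$. For $w=1$ and $w=\mathrm{id}$, the measure $\nu_w$ is the point mass at $\alpha$ and at $1$ respectively, so $\ell(w)=0$.

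For $w(\beta)=\beta^\theta$, we have $\nu_w((\beta,1])=\theta(\beta/\alpha)^{\theta-1}$ on $[\alpha,1)$. Hence $\int\log(\beta/\alpha)\,d\nu_w\le\theta/(1-\theta)$. Since $K-k(\beta)\le1+\log_2(\beta/\alpha)$, Jensen's inequality gives
$$\ell(w)\le\log\Big(2+\frac\theta{(1-\theta)\log2}\Big)\le\log\frac2{1-\theta}.\qquad∎$$

**Proof of Theorem 3.3.**

*Upper bounds.* Theorem 3.2 covers $\{1,\mathrm{id}\}$ and $\mathcal W$. For a single $w$, change only Step 5 of its proof. Take $K=0$, $q_0=1$ and $\mu^0=\int\mu_\beta\,\nu_w(d\beta)$, and apply (13) with $\mu=\mu^0$. Together with (12) and (15), this gives the same inequality without $\ell(w)$.

*Lower bound for one norm.* Let $J=\lfloor(c_1\kappa^2)^{1/t}\rfloor$, so that $J\ge2M$. Take the collection $\psi_{J-M+1},\dots,\psi_J$. At these frequencies,
$$\kappa^{-2}\le b_j^2\le c_4\kappa^{-2},\qquad c_4=2^tc_2/c_1.$$
So $RI(s,\kappa)$ holds, and $w(b_j^2)\ge c_4^{-1}\kappa^2w(\kappa^{-2})\,b_j^2$.

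The minimax quadratic risk for an $s$-sparse mean in $\mathbb R^M$, observed with Gaussian noise of covariance $I/n$, is at least an absolute constant times $s\log(eM/s)/n$ (see [2, 17]). Applying this to the vector $(b_jx^*(j))_{J-M<j\le J}$ gives $A(\{w\})\ge c\,s\log(eM/s)$. The same bound holds for every nonempty $\mathcal V$.

*The iterated logarithm.* Fix an integer $D\ge2$ with $c_2D^{-t}\le c_1/9$. Let $j_1<\dots<j_R$ be the powers $1,D,D^2,\dots$ not exceeding $J$. Then
$$R\ge c\log(e\kappa),\qquad b_{j_{i+1}}\le b_{j_i}/3,\qquad b_{j_R}\ge1/\kappa.$$
Take all the elements of the collection equal to
$$h=\sum_{i=1}^Rb_{j_i}^{-1/2}\psi_{j_i}.$$
This collection satisfies $RI(s,\kappa)$. Let $w_i(\beta)=\min(\beta,b_{j_i}^2)$, so that $\kappa^2w_i(\kappa^{-2})=1$. We have
$$\|h\|_{w_i}^2=b_{j_i}\sum_l\min\Big\{\frac{b_{j_l}}{b_{j_i}},\frac{b_{j_i}}{b_{j_l}}\Big\}\le2b_{j_i},$$
and the coordinate $j_i$ contributes $b_{j_i}$ to this sum. In the norm $\|\cdot\|_{w_i}$, the squared cosine between $h$ and $\psi_{j_i}$ is thus at least $1/2$. With $a=\sqrt{\log R}$, the signal $x^{(i)}=a\,n^{-1/2}b_{j_i}^{-1}\psi_{j_i}$ therefore satisfies
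$$\inf_{\lambda\in\mathbb R}\|\lambda h-x^{(i)}\|_{w_i}^2\le\frac{a^2}{2n}.$$

Suppose that (7) holds with $\mathcal V=\mathcal W$, and put $T_i=\sqrt n\,b_{j_i}\hat x(j_i)$. At $x^*=0$ and $w=\mathrm{id}$, it gives $\sum_i\mathbb E_0T_i^2\le A$. Choose $i$ with $\mathbb E_0T_i^2\le A/R$. The likelihood ratio of $x^{(i)}$ to $0$ has second moment $e^{a^2}=R$ under $\mathbb P_0$. As in [4], the Cauchy–Schwarz inequality gives $\mathbb E_{x^{(i)}}T_i\le\sqrt A$.

Finally, (7) at $x^*=x^{(i)}$ and $w=w_i$ yields
$$a^2-2a\sqrt A\le\mathbb E_{x^{(i)}}(T_i-a)^2\le\frac{a^2}2+A .$$
Hence $A\ge(\sqrt{3/2}-1)^2a^2\ge\frac1{20}\log R$. Combining this with $R\ge c\log(e\kappa)$ and $A(\mathcal W)\ge c\,s\log(eM/s)$ completes the proof. ∎
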